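# Limits of linear-nonlinear coding for integrate-and-fire neurons in white noise: an information ceiling and a sharp count of filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-nonlinear (LN) model describes a neuron by a bank of stimulus filters and a decision function. Famulare and Fairhall derived one-filter LN models from deterministic leaky (LIF) and exponential (EIF) integrate-and-fire neurons, and scored them by the fraction of the information per spike that they retain. We determine how far more filters can improve this score at fine time resolution $\delta$. We work in steady state, with fixed parameters, continuous-time Gaussian white noise input and no refractory period. The coding model has no access to past spikes.

For the EIF model, with spikes defined by the divergence of the voltage, no number of filters is enough. We prove that the information per spike about the *entire* stimulus is bounded independently of $\delta$, so the fraction retained by any stimulus-based model tends to zero. This noiseless neuron has an ordinary firing rate function even when its whole input history is given.

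For the LIF model, we find the exact leading-order trade-off. For every $\gamma>0$, the best bank of $\delta^{-\gamma}$ filters retains a fraction that tends to $\min(1,\tfrac12+\gamma)$. Thus $\delta^{-1/2+o(1)}$ filters are necessary and sufficient for the fraction to approach one. The upper bound covers all filters and decision functions, and delayed copies of the membrane filter attain it.

## Author Summary

Coding models predict spikes probabilistically, even when the neuron they describe contains no noise. It is natural to blame this uncertainty on the stimulus features that the model leaves out. We test that explanation in two standard model neurons driven by white noise. It is correct for the leaky integrate-and-fire neuron, and we count the features needed to recover the missing information. It fails for the exponential integrate-and-fire neuron with a divergent spike, which keeps magnifying small differences in its own state. Some uncertainty about its spike times remains however much of the stimulus is observed.

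## Introduction

How complete can a coding model of a deterministic neuron be? Famulare and Fairhall [1] connected integrate-and-fire dynamics to LN models by treating the filtered stimulus as an estimator of the voltage. In their account, the code is probabilistic because the filter discards part of the history. They measured completeness with the information per spike [2], and found numerically that the EIF model becomes less well described as its spike onset broadens. They also noted that their framework extends to several filters. Our goal is to find out what that extension can achieve.

Maximizing the information per spike is a standard way to choose filters [3], and is equivalent to maximum likelihood fitting of an LN-Poisson model [4]. For isolated spikes of the Hodgkin–Huxley neuron, two filters capture up to 75% of the information in simulations, and less at fine resolution [5]. The closest earlier result for integrate-and-fire models is due to Agüera y Arcas and Fairhall [6]. They showed that the reset makes the relevant filters of the LIF neuron span the whole stimulus space. This excludes an exact finite-dimensional description, but does not bound the quality of an approximate one.

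A second line of work concerns *reliability*: whether the same stimulus produces the same spikes from different initial states. Broad classes of spiking models are reliable under aperiodic input [7], as are single phase oscillators under white noise [8,9]. These results suggest that enough filters should describe any one-dimensional neuron.

In this paper, we prove two results about the steady state under white noise. First, that expectation is false for the EIF model: the information available to all stimulus-based models has a finite ceiling. Second, it is true for the LIF model, and we determine the exponent of the number of filters required. We know of no earlier bound of either kind.

## Results

We use the two models of [1]. After rescaling voltage and time, they are

$$\text{LIF:}\quad dv=(\mu-v)\,dt+\sigma\,dW,\qquad \text{reset from }1\text{ to }0,\tag{1}$$

$$\text{EIF:}\quad dv=F(v)\,dt+\sigma\,dW,\qquad F(v)=\mu-\lambda v+e^{v},\qquad \text{reset from }+\infty\text{ to }0.\tag{2}$$

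Here $\mu\in\mathbb R$, $\lambda>0$ and $\sigma>0$ are arbitrary and fixed. The stimulus is the white noise $dW$, and there is no other noise. In Eq. (2), a spike is the divergence of the voltage, as in the original EIF model [10]. The simulations in [1] use a large finite peak, to which we return below.

Let $A$ be the event that the steady-state neuron fires in $(0,\delta]$, and let $p=\mathbb P(A)$. For any collection $s$ of functionals of the stimulus, the optimal decision function is $\Pi=\mathbb P(A\mid s)$. The information per spike, in nats, is

$$I_\delta[s]=\mathbb E\Big[\frac{\Pi}{p}\log\frac{\Pi}{p}\Big]=\mathbb E\Big[\log\frac{\Pi}{p}\;\Big|\;A\Big].\tag{3}$$

This is the relative entropy of the spike-triggered law of $s$ with respect to its prior law. We write $I_\delta[W]$ when $s$ is the entire stimulus, over all time. By data processing,

$$I_\delta[s]\le I_\delta[W]\le I^D_\delta:=\log(1/p)=\log(1/\delta)+O(1).$$

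The quantity $I^D_\delta$ is the information per spike assigned to the deterministic spike train, and $I_\delta[s]/I^D_\delta$ is the measure of completeness used in [1].

An LN model with $k$ filters observes $s_i=\int h_i\,dW$ for $h_1,\dots,h_k\in L^2(\mathbb R)$. We write $I^{(k)}_\delta$ for the supremum of $I_\delta[s_1,\dots,s_k]$ over all such banks. The filters may depend on $\delta$ and on the parameters, and need not be causal.

### An information ceiling for the EIF model

**Theorem 1.** *For the steady-state EIF model in Eq. (2), there is a finite constant $C_*=C_*(\mu,\lambda,\sigma)$ such that*

$$I_\delta[W]\le C_*\qquad\text{for all }0<\delta\le1.\tag{4}$$

*In particular, $\sup_k I^{(k)}_\delta/I^D_\delta\to0$ as $\delta\to0$.*

The bound applies equally to quadratic features, multilayer networks and any other function of the stimulus. It has three further consequences.

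**Corollary.** *In the setting of Theorem 1:*

*(a) The expected spike train given the entire stimulus almost surely has the form $R(t)\,dt$, with $\mathbb E\int_0^1R\log(1+R)\,dt<\infty$.*

*(b) Let $G$ be an event determined by the stimulus and independent randomization, with $\mathbb P(G)\le c\delta<1$. Then*

$$\mathbb P(G\mid A)\le \frac{C_*+\log2}{\log(1/(c\delta))}.$$

*(c) Suppose that the reset occurs at a finite peak $v_s$. For fixed $\delta\le1$ and fixed memory $T$, the information per spike about the whole stimulus on $[-T,\delta]$ converges, as $v_s\to\infty$, to a limit no larger than $C_*$.*

Part (a) describes a frozen-noise experiment. A reliable neuron would have a peristimulus time histogram made of delta functions, whereas the histogram of the EIF neuron is an integrable function. In part (b), $G$ can be the event that a model neuron of bounded mean rate fires within $\delta$ of the bin. The fraction of spikes that any such model predicts therefore tends to zero with $\delta$.

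### How a deterministic neuron generates a probabilistic code

The following picture guides the proof. Take two EIF neurons that receive the same input and differ in voltage by a small amount $d$. The exponential current dominates the upstroke, so their spike times differ by order $d$. During that delay, the earlier neuron has already been reset and is integrating the input. The later neuron receives the same input, but loses it at its own reset. White noise integrated for a time $d$ has size $\sqrt d$, so each spike maps

$$d\longmapsto \text{a difference of order }\sqrt d.$$

The leak shrinks differences only by a factor that does not depend on $d$, and cannot offset this at small scales.

This picture suggests unreliability, but Theorem 1 requires more. An unreliable neuron could still concentrate its spikes on a fractal set determined by the stimulus, and would then carry unbounded information. We exclude this in Section: *Proof of the information ceiling* by bounding the chance of a coincidence within $\delta$ linearly in $\delta$.

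### The number of filters needed by the LIF model

**Theorem 2.** *For the steady-state LIF model in Eq. (1), every $\gamma>0$, and $k=\lfloor\delta^{-\gamma}\rfloor$,*

$$\lim_{\delta\to0}\frac{I^{(k)}_\delta}{I^D_\delta}=\min\Big(1,\ \frac12+\gamma\Big).\tag{5}$$

*The limit is unchanged if the filters are restricted to delayed copies of the exponential membrane filter, all supported before the bin.*

The two terms have different origins. Half of the information is the statement that the recent input trajectory is at a running maximum. An arbitrarily small power of $1/\delta$ filters suffices to test this. The other half is the statement that the voltage is within about $\sqrt\delta$ of threshold. Testing it requires the times of earlier resets, which $k$ filters locate to a precision of about $1/k$. The two precisions meet at $k=\delta^{-1/2}$.

Errors do not grow here because the LIF neuron reaches threshold diffusively. A voltage error $d$ causes a timing error of order $d^2$, and the reset adds only this timing error to the voltage error.

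## Discussion

We have found how far additional filters can improve the two reductions in [1]. For the LIF model, the missing information lies in discarded stimulus features, and Eq. (5) gives the cost of recovering it. For the EIF model, almost all of the missing information at fine resolution is absent from the stimulus. Its spikes are determined by the stimulus together with the initial voltage, and the influence of the initial voltage does not disappear.

Spike history, the other extension suggested in [1], is therefore necessary for a complete code of the EIF model. For the LIF model it saves a power of $1/\delta$ in dimension, since one stimulus filter and one spike-history filter reproduce the voltage exactly, by Eq. (13).

Theorem 1 is related to two known phenomena. Smooth random dynamical systems with a positive Lyapunov exponent have conditional laws with densities along unstable directions [11]. Stochastic equations started in the infinite past can also have solutions that are not functions of their noise [12]. The theory of smooth flows does not apply here: a flow of circle diffeomorphisms cannot have a positive exponent [9], and the EIF model escapes that restriction because its reset is not invertible. Our proof borrows two classical ideas: Lyapunov functions for a pair of trajectories under common noise [13], and coincidence estimates for proving the existence of densities [14].

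In Theorem 2, the dimension count is the usual trace argument for Kolmogorov widths [15]. Lower bounds for estimating a passage time from noisy observations were obtained in [16]; our observations are instead exact and arbitrary, but finite in number. Pairing true with simulated spikes, as our construction does, is also used in the numerical analysis of LIF networks [17].

Our results concern true white noise, with $\delta$ only the resolution at which spikes are observed. We have not estimated $C_*$, and we make no claim about numerical values at the time step used in [1]. For a finite spike peak we prove only part (c) of the Corollary. Both theorems hold at fixed contrast, so they do not address the limit $\sigma\to\infty$ at fixed $\delta$.

## Models and Methods

### Steady state and conventions

In steady state, the joint law of voltage and input is invariant under time shifts, and the history up to time $t$ is independent of the later increments of $W$. We use standard properties of these diffusions. The spikes form a renewal process of rate $\bar R$, whose intervals have a density and finite moments. Hence

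$$p=\bar R\int_0^\delta\mathbb P(\text{interval}>u)\,du\sim\bar R\delta.$$

For drift $F$ and peak $v_s\le\infty$, the steady-state density is [1,10]

$$\rho(x)=\frac{2\bar R}{\sigma^2}\int_{\max(x,0)}^{v_s}\exp\Big(-\frac2{\sigma^2}\int_x^yF\Big)\,dy.\tag{6}$$

In both models it is bounded and has a Gaussian lower tail. For Eq. (2), it is $O(e^{-x})$ as $x\to\infty$.

Constants $C$ and $c$ may change from line to line, but never depend on $\delta$ or on the filters. For any event $G$ determined by $s$ and independent randomization, data processing gives

$$I_\delta[s]\ge\mathbb P(G\mid A)\log\frac1{\mathbb P(G)}-\log2.\tag{7}$$

### One spike of a pair of EIF neurons

Let $X$ and $X'$ solve Eq. (2) with the same input, starting from $x<y$. They stay ordered until the time $S$ at which $X'$ diverges. Put $Z=\lim_{t\uparrow S}X_t$ and $K=1+2|\mu|+4\lambda+2\sigma^2$.

**Lemma 1.** *For all $x<y$, $\epsilon>0$ and $0<\delta\le1$,*

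$$\mathbb E\big[e^{-KS}e^{2Z}\big]\le(1+e^x)^2\Big(1+\frac1{y-x}\Big)^2,\tag{8a}$$

$$\mathbb E\big[e^{-KS};\,|Z|\le\epsilon\big]\le C\epsilon\,(1+e^{y/2}),\tag{8b}$$

$$\mathbb P(S\le\delta)\le C\delta^2(1+e^{2y}).\tag{8c}$$

*In particular, $Z$ is almost surely finite and nonzero.*

*Proof of (8a).* Put $D=X'-X$ and $q=1-e^{-D}\in(0,1)$. The input cancels in $D$, and $De^{-D}\le q$, so

$$\dot q=e^Xq-\lambda De^{-D}\ge(e^X-\lambda)q.$$

For $\psi(x)=(1+e^x)^2$, differentiation gives

$$F\psi'+\tfrac{\sigma^2}2\psi''\le(2e^x+2|\mu|+2\lambda+2\sigma^2)\,\psi.$$

The terms $2e^X$ cancel in the bound on the drift of $\psi(X)q^{-2}$. Hence $e^{-Kt}\psi(X_t)q_t^{-2}$ is a nonnegative local supermartingale on $[0,S)$. Apply Fatou's lemma, using $q\le1$ and $1/q_0\le1+1/(y-x)$.

*Proof of (8b).* We may assume $\epsilon\le1$. Put $r=e^{-X'}$, which is approximately the time remaining until the spike. By Itô's formula,

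$$dr=(-1+r\,b(r))\,dt-\sigma r\,dW,\qquad b(r)=\tfrac{\sigma^2}2-\mu-\lambda\log r.$$

The generator of $(X,r)$ is therefore $\mathcal L=\mathcal L_0+\mathcal L_1$, where

$$\mathcal L_0=\tfrac{\sigma^2}2\partial_x^2-\partial_r,\qquad \mathcal L_1=F(x)\partial_x+r\,b(r)\partial_r-\sigma^2r\,\partial_x\partial_r+\tfrac{\sigma^2}2r^2\partial_r^2.$$

Set $u=r+\epsilon^2$ and $\xi=x/(\sigma\sqrt u)$, and define

$$g_1=u^{-1/2}e^{-\xi^2/2},\qquad g_2=u^{-1/4}e^{-\xi^2/3}.$$

Then $\mathcal L_0g_1=0$ and $\mathcal L_0g_2=-(\tfrac1{12}+\tfrac{\xi^2}9)\,g_2/u$. For the derivatives that occur in $\mathcal L_1$, both functions satisfy

$$|\partial_x^i\partial_r^jg|\le Cu^{-i/2-j}(1+|\xi|)^{i+2j}g.$$

We claim that $\mathcal L(g_1+g_2)\le C_0$ on the state space $\{x<-\log r\}$, uniformly in $\epsilon$.

Suppose first that $u\le2$. Using $r\le u$, $r|b(r)|\le C\sqrt u$ and $g_1\le u^{-1/4}g_2$, we obtain

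$$\mathcal L(g_1+g_2)\le\frac{g_2}u\Big[-\frac1{12}+C\,(1+|F(x)|)\,u^{1/4}(1+|\xi|)^4\Big].\tag{9}$$

Choose a small constant $u_0\le1$. If $u(1+|\xi|)^{16}\le u_0$, then $|x|\le\sigma$ and the bracket is negative. Otherwise $1/u\le(1+|\xi|)^{16}/u_0$. Since $|F(x)|\le Ce^{2\sigma|\xi|}$, the right side of Eq. (9) is then at most a polynomial in $|\xi|$ times $e^{2\sigma|\xi|-\xi^2/3}$, which is bounded.

Suppose next that $u>2$. Then $r>1$ and $x<0$, so $|F(x)|\le C\sqrt u\,(1+|\xi|)$ and $|b(r)|\le C\log u$. Thus $|\mathcal L_1g_i|\le C(\log u)(1+|\xi|)^4g_i\le C$, while $\mathcal L_0g_i\le0$. This proves the claim.

Since $K\ge1$, the process $e^{-Kt}(g_1+g_2+C_0)$ is a nonnegative local supermartingale. Its initial value is at most $C(1+e^{y/2})$. As $t\uparrow S$ we have $u\to\epsilon^2$, so the limit of $g_1$ is at least $c/\epsilon$ on $\{|Z|\le\epsilon\}$. Fatou's lemma gives Eq. (8b).

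*Proof of (8c).* Except with probability $C\delta^2$, we have $\sigma|W_t|\le1$ on $[0,\delta]$. On that event, $w=X'-\sigma W$ satisfies $\dot w\le C_1e^w$ whenever $w\ge0$. Thus $e^{-\max(w,0)}$ decreases at rate at most $C_1$, and divergence by time $\delta$ requires $C_1\delta\,e^{\max(y,0)}\ge1$. When this inequality holds, Eq. (8c) is trivial. ∎

### The merged spike train of the pair

Now let both neurons fire and reset, and list all their spikes as $\theta_1<\theta_2<\cdots$. At time $\theta_j$, one neuron is reset to $0$ and the other is at some voltage $Z_j$. By Lemma 1 and induction, spikes are never simultaneous and $Z_j\ne0$.

For a pair started from $\{0,z\}$, define

$$\mathcal Pf(z)=\mathbb E_z\big[e^{-K\theta_1}f(Z_1)\big],\qquad \chi(z)=\mathbb P_z(\theta_1\le\delta),\qquad V(z)=1+|z|^{-2/3}+e^{z/2}.$$

The strong Markov property gives $\mathcal P^jf(z)=\mathbb E_z[e^{-K\theta_j}f(Z_j)]$. The function $V$ is large in the two nearly synchronous states: the other neuron is close to reset, or it is about to fire.

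**Lemma 2.** *Uniformly in $z\ne0$ and $0<\delta\le1$,*

$$\sum_{j\ge1}\mathcal P^jV\le CV^{3/4},\qquad \sum_{j\ge2}\mathcal P^j\chi\le C\delta V.\tag{10}$$

*Proof.* We apply Lemma 1 with $x=\min(z,0)$ and $y=\max(z,0)$. Eq. (8a) and Hölder's inequality give

$$\mathbb E_z\big[e^{-K\theta_1}e^{Z_1/2}\big]\le C(1+|z|^{-1/2}).$$

With $B=C(1+e^{z/2})$, Eq. (8b) gives

$$\mathbb E_z\big[e^{-K\theta_1}|Z_1|^{-2/3}\big]\le\int_0^\infty\min(1,Bw^{-3/2})\,dw=3B^{2/3}.$$

Hence $\mathcal PV\le C_2V^{3/4}$ for some $C_2\ge1$.

By time $\theta_j$, one of the neurons has completed at least $j/2-1$ full interspike intervals. Therefore $\mathcal P^j1\le2\kappa^{j/2-1}$, where $\kappa=\mathbb E\,e^{-K\cdot\text{interval}}<1$. By Hölder's inequality again,

$$\mathcal P^{j+1}V\le C_2\,(\mathcal P^jV)^{3/4}(\mathcal P^j1)^{1/4}.$$

Since $\mathcal P^j1\le1$ and $V\ge1$, induction gives $\mathcal P^jV\le C_2^4V^{3/4}$ for all $j\ge1$. Substituting this back and using the geometric decay of $\mathcal P^j1$ proves the first bound.

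Eqs. (8c) and (8a) give $\mathcal P\chi(z)\le\min\{1,C\delta^2(1+z^{-2})\}$. Applying Eq. (8b),

$$\mathcal P^2\chi(z)\le C\delta^2+\int_0^1\mathbb E_z\big[e^{-K\theta_1};\,|Z_1|\le C\delta/\sqrt w\,\big]\,dw\le C\delta V(z).$$

Apply $\mathcal P^j$, sum over $j\ge0$, and use the first bound. ∎

### Proof of the information ceiling

Start two neurons $X$ and $X'$ at time $0$ from independent voltages with density $\rho$, and give them the same input. Let $T_1<T_2<\cdots$ be the spike times of $X$. Averaging only over the initial voltage of $X'$, define

$$U_n=\mathbb E\big[V(X'_{T_n})\mid X_0,W\big],\qquad \Gamma_n=\mathbb P\big(X'\text{ fires within }\delta\text{ of }T_n\mid X_0,W\big).$$

Let $\mathcal F_n$ be generated by $X_0$ and the input up to $T_n$. The variable $U_n\ge1$ is $\mathcal F_n$-measurable.

*The neurons stay apart.* The time $T_{n+1}$ is one of the merged spike times after $T_n$. Apply Lemma 2 at $T_n$, and average over $X_0'$ using concavity:

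$$\mathbb E\big[e^{-K(T_{n+1}-T_n)}U_{n+1}\mid\mathcal F_n\big]\le CU_n^{3/4}.$$

Jensen's inequality for the logarithm now gives

$$\mathbb E\log U_{n+1}\le\tfrac34\,\mathbb E\log U_n+K/\bar R+\log C.\tag{11}$$

To start the recursion, let $x<y$ be the two initial voltages. As in Lemma 2, the conditional mean of $e^{-K\theta_1}V(Z_1)$ is at most

$$C(1+e^{y/3})+(1+e^x)^{1/2}\Big(1+\frac1{y-x}\Big)^{1/2}.$$

This is integrable, since $\rho$ is bounded and $O(e^{-x})$ at $+\infty$. Lemma 2 then gives $\mathbb E[e^{-KT_1}U_1]<\infty$. As $\mathbb ET_1<\infty$, we have $\mathbb E\log U_1<\infty$. Eq. (11) therefore implies $\sup_n\mathbb E\log U_n<\infty$.

*Coincidences are rare.* Number the merged spikes after $T_n$ afresh. Then $T_{n+3}$ has some index $i\ge3$. If $X'$ fires within $\delta$ of it, then $\theta_{j+1}-\theta_j\le\delta$ for $j=i-1$ or $j=i$. In either case $j\ge2$, and spike $j$ occurs no later than $T_{n+3}$. The second bound in Eq. (10) gives

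$$\mathbb E\big[e^{-K(T_{n+3}-T_n)}(1+\Gamma_{n+3}/\delta)\mid\mathcal F_n\big]\le CU_n.$$

Taking logarithms as before,

$$\mathbb E\log(1+\Gamma_n/\delta)\le C\qquad(n\ge4,\ 0<\delta\le1).\tag{12}$$

*From coincidences to information.* Let $A_i$ be the event that $X$ fires in $((i-1)\delta,i\delta]$. Let $\Pi_i$ be its conditional probability given the input after time $0$. By stationarity, $\Pi_i$ has the law of $\mathbb P(A\mid\text{input after }-(i-1)\delta)$. Martingale convergence and bounded convergence yield

$$\mathbb E\big[1_{A_i}\log(\Pi_i/p)\big]=\mathbb E\big[\Pi_i\log(\Pi_i/p)\big]\longrightarrow p\,I_\delta[W]\qquad(i\to\infty).$$

The variable $\Pi_i$ is also the probability, given $(X_0,W)$, that $X'$ fires in bin $i$. So $\Pi_i\le\Gamma_n$ whenever $T_n$ lies in that bin. Let $N_m$ count the spikes of $X$ in the first $m$ bins. Since $p\ge c\delta$,

$$\sum_{i\le m}1_{A_i}\log(\Pi_i/p)\le\sum_{n\le N_m}\big[C+\log(1+\Gamma_n/\delta)\big].$$

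For fixed $\delta$, the terms on the right are uniformly bounded, and $N_m/m\to\bar R\delta$ in $L^1$ by renewal theory. Replacing $N_m$ by $\lfloor\bar R\delta m\rfloor$ and dropping the first three terms thus changes the expectation by $o(m)$. Divide by $m$, let $m\to\infty$, and use Eq. (12). We obtain $p\,I_\delta[W]\le C\delta$, which proves Theorem 1. ∎

### Consequences of the ceiling

For part (a), let $\nu$ be the conditional expectation of the spike counting measure given $W$. Divide $(0,1]$ into bins of length $\delta=2^{-m}$, and set $R_m(t)=\nu(\text{bin containing }t)/\delta$. This is a martingale under $\mathbb P\otimes dt$. It dominates

$$\tilde R_m(t)=\mathbb P(\text{spike in that bin}\mid W)/\delta,$$

and their $L^1$ distance is $\bar R-p/\delta\to0$. Theorem 1 bounds the mean of $\tilde R_m\log(1+\tilde R_m)$, so both sequences are uniformly integrable. Hence $R_m$ converges in $L^1$ to a density of $\nu$. Fatou's lemma gives the stated integrability.

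Part (b) is Eq. (7).

For part (c), the densities in Eq. (6) converge in $L^1$ as $v_s\to\infty$, by monotone convergence before normalization. Fix the voltage at time $-T$ and the input path. Between spikes, $v-\sigma W$ solves an ordinary differential equation, so it depends continuously on its starting time as long as it stays bounded. The time from a high level $m$ to divergence is $O(e^{-m})$ on bounded time intervals. By induction, each spike time converges to the corresponding time for Eq. (2). Almost surely no limiting spike lies on a bin edge. The conditional probabilities of $A$ therefore converge in $L^1$, and the information converges with them. ∎

### Preliminaries for the LIF model

Define the free potential and its rescaling,

$$Y(t)=\mu+\sigma\int_{-\infty}^te^{u-t}\,dW_u,\qquad M(t)=e^t(Y(t)-1).$$

Up to an affine map, $Y$ is the output of the membrane filter. We have $dM=e^t[(\mu-1)\,dt+\sigma\,dW]$ and

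$$e^t(v(t)-1)=M(t)-\Theta(t),\qquad \Theta(t)=\sum_{\text{spikes }T\le t}e^T.\tag{13}$$

Thus the neuron fires when $M$ reaches the current level $\Theta$.

We use three facts. First, consider a process started at $0$, with drift bounded below and with a deterministic noise amplitude bounded above and away from zero. A time change and the law of the maximum of Brownian motion with drift give

$$\mathbb P\big(\text{maximum on }[0,w]\le x\big)\le Cx/\sqrt w\qquad(x>0,\ 0<w\le1).\tag{14}$$

Second, write $\mathbb Q=\mathbb P(\cdot\mid A)$. Campbell's formula gives $\mathbb Q\le(\bar R/p)\int_0^\delta\mathbb P^w\,dw$, where $\mathbb P^w$ is the Palm law with a spike at $w$, and $\bar R\delta/p\to1$. Under $\mathbb P^w$, the interspike cycles are independent and identically distributed. The evolution from each spike, counted back from $w$, is that of a freshly reset neuron. We use this to transfer estimates on cycles to $\mathbb Q$.

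Third, put $\Lambda=\log(1/\delta)$. Let $\Omega$ be the event that $v(-\Lambda^3)\ge1-\Lambda$ and

$$|W_t-W_{t'}|\le\Lambda\sqrt{\max(|t-t'|,\delta)}\qquad\text{for all }t,t'\in[-\Lambda^3,1].$$

Gaussian tails and a union bound show that $\mathbb P(\Omega^c)$ is smaller than every power of $\delta$. The same holds for $\mathbb Q(\Omega^c)$. By Eq. (13) and integration by parts,

$$0\le1-v(0)\le C\Lambda\sqrt\delta\qquad\text{on }A\cap\Omega.\tag{15}$$

### Upper bound for every filter bank

The upper bound in Eq. (5) is trivial for $\gamma\ge\frac12$. For $\gamma<\frac12$, fix $0<\eta<(\frac12-\gamma)/5$ and set

$$\epsilon=\delta^{1/2-\eta},\qquad \ell=\delta^{\gamma+\eta}.$$

Then $\epsilon\le\ell$ and $k\ell\le\delta^\eta$.

Fix an interval $(a,b]$ and divide it into cells $(t,t+\epsilon]$. Let $H\subset L^2[a,b]$ have dimension at most $k+1$, and let $\mathcal H$ be generated by the variables $\int h\,dW$ with $h\in H$. For $z>0$, let $\tau_z$ be the first time after $a$ at which $M-M(a)$ reaches $z$.

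**Lemma 3.** *For small $\delta$, there are a deterministic set of bad cells of total length $O(\delta^\eta)$, and an exceptional event in $\mathcal H$ of probability at most $\delta^2$, with the following property. Outside that event, every other cell and every $z>0$ satisfy*

$$\mathbb P\big(\tau_z\in(t,t+\epsilon]\mid\mathcal H\big)\le C\delta^{-2\eta}\epsilon/\ell.\tag{16}$$

*The constants do not depend on $H$.*

*Proof.* Put $J_t=[t-\ell,t+\ell]$ and $\phi_t(u)=\sigma e^u1_{[a,t-\ell]}(u)$. Call a cell bad if any of the following holds:

1. $[t-2\ell,t+2\ell]$ is not contained in $[a,b]$.
2. The orthogonal projection from $L^2(J_t)$ to $H$ has norm greater than $\eta/2$.
3. The distance from $\phi_t$ to $H+L^2(J_t)$ is less than $\sqrt\ell/(2C_3)$, where $C_3=\sqrt2\,e^{-a}/\sigma$.

The first kind has total length $O(\ell)$. For the second kind, take an orthonormal basis $(h_i)$ of $H$. The squared norm of the projection is at most $\int_{J_t}\sum_ih_i^2$, and these integrals sum over cells to at most $3(k+1)\ell/\epsilon$. These cells thus have total length $O(k\ell)$.

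Among the remaining cells of the third kind, choose a maximal $4\ell$-separated set $t_1,\dots,t_n$ of left endpoints. Define

$$\psi_i(u)=\frac{e^{-u}}{\sigma\ell}\Big(1_{[t_i-2\ell,\,t_i-\ell]}(u)-1_{[t_i+\ell,\,t_i+2\ell]}(u)\Big).$$

These functions are orthogonal and have norm at most $C_3/\sqrt\ell$. The map $\Psi f=(\langle f,\psi_i\rangle)_{i\le n}$ therefore has norm at most $C_3/\sqrt\ell$. It annihilates every $L^2(J_{t_j})$ and sends $\phi_{t_j}$ to the $j$th coordinate vector. Each coordinate vector is thus within $\frac12$ of $\Psi H$. Taking the trace of the projection onto $\Psi H$ gives $\frac34n\le k+1$. By maximality, these cells also have total length $O(k\ell)$.

Now take a good cell and set

$$D=\max_{[t-\ell,\,t+\epsilon]}M-\max_{[t-\ell,\,t]}M.$$

The event $\tau_z\in(t,t+\epsilon]$ forces $M(t-\ell)-M(a)$ into an interval of length $D$, determined by $z$ and the input in $J_t$. Given that input and $\mathcal H$, the variable $M(t-\ell)-M(a)$ is Gaussian. Its standard deviation is the distance in condition 3. Hence, for every $z$,

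$$\mathbb P\big(\tau_z\in(t,t+\epsilon]\mid\mathcal H\big)\le C\ell^{-1/2}\,\mathbb E[D\mid\mathcal H].$$

Write $D=(m_+-m_-)_+$, where $m_+$ and $m_-$ are the maxima of $M-M(t)$ over $[t,t+\epsilon]$ and $[t-\ell,t]$. These are independent, and $\mathbb Em_+^2\le C\epsilon$. Eq. (14), applied in reversed time to $m_-$, gives $\mathbb ED\le C\epsilon/\sqrt\ell$. Also $\mathbb ED^2\le C\epsilon$.

We use Nelson's hypercontractivity theorem [18] in the following form. If the projection from one Gaussian space to another has norm at most $\sqrt{(q_1-1)/(q_2-1)}$, with $1<q_1\le q_2$, then conditional expectation is a contraction from $L^{q_1}$ of the first to $L^{q_2}$ of the second. Since condition 2 fails, we may take $q_1=1/(1-\eta)\le2$ and $q_2=3/\eta$. Thus

$$\big\|\mathbb E[D\mid\mathcal H]\big\|_{3/\eta}\le(\mathbb ED+\mathbb ED^2)^{1-\eta}\le C\delta^{-\eta}\epsilon/\sqrt\ell.$$

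By Markov's inequality, $\mathbb E[D\mid\mathcal H]\le C\delta^{-2\eta}\epsilon/\sqrt\ell$ except with probability $\delta^3$. There are fewer than $1/\delta$ cells, so a union bound completes the proof. ∎

We apply the lemma to the last spike before time $0$, at time $T$. Fix a bank $s$ of $k$ filters and an integer $m$. Divide $(-m,0]$ into intervals $(a,b]$ of length $1/m$. For each interval, let $H$ be spanned by $e^u$ and the restrictions of the filters. Let $A_a$ be the part of $A\cap\Omega$ on which $T$ is the only spike in $(a,b]$, it lies in a good cell, and the exceptional event does not occur.

Let $\mathcal G$ be generated by $\mathcal H$, the history up to $a$, and the input after $b$. It determines $s$, $M(0)$ and $\Theta(a)$. On $A_a$, Eqs. (13) and (15) give

$$\big|M(0)-\Theta(a)-e^T\big|\le C\Lambda\sqrt\delta.$$

For small $\delta$, this confines $T$ to at most two cells determined by $\mathcal G$. Moreover $T=\tau_z$ with $z=\Theta(a)-M(a)$. The input in $(a,b]$ is independent of the history up to $a$ and the input after $b$, so Lemma 3 gives $\mathbb P(A_a\mid\mathcal G)\le C\delta^{1/2-\gamma-4\eta}$.

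Put $A'=\bigcup_aA_a$ and $\beta=\delta^{1/2-\gamma-5\eta}<1$. Then $\mathbb P(A'\mid s)\le C_m\delta^\eta\beta$. Since $\Pi=\mathbb P(A\mid s)$ has mean $p$,

$$\mathbb P(A',\ \Pi>\beta)\le C_m\delta^\eta\beta\;\mathbb P(\Pi>\beta)\le C_m\delta^\eta p.$$

The interspike interval has a density and the bad cells have vanishing total length. The Palm comparison therefore shows that $T$ lies in a bad cell with vanishing $\mathbb Q$-probability. The exceptional events have $\mathbb Q$-probability $O(\delta)$. It follows that

$$\limsup_{\delta\to0}\ \sup_s\ \mathbb Q(\Pi>\beta)\le\mathbb P(\text{interval}\ge m)+\mathbb P(\text{interval}\le1/m).$$

Letting $m\to\infty$ shows that the left side is zero. As $\Pi\le1$, Eq. (3) gives, uniformly over banks,

$$I_\delta[s]\le\log(1/p)+\mathbb Q(\Pi\le\beta)\log\beta\le\big(\tfrac12+\gamma+5\eta+o(1)\big)\Lambda.$$

Since $\eta$ is arbitrarily small, the upper bound in Theorem 2 follows.

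### A filter bank that attains the bound

By monotonicity in $k$, we may assume $\gamma\le\frac12$. Choose an integer $n$ with $\eta=1/(n+1)<\gamma/4$, and now set

$$\ell=\delta^{\gamma-\eta},\qquad t_*=\frac1{3\Lambda},\qquad m=\lfloor\delta^{-\eta}\rfloor,\qquad r_i=\delta m^i.$$

The bank observes $Y$ at the following times:

- a grid of mesh $\ell$ in $[-\Lambda^3,0]$, starting at $-\Lambda^3$;
- the times $0$ and $-t_*$;
- the times $-jr_i$, for $0\le i<n$ and $1\le j\le m$.

These are $o(\delta^{-\gamma})$ delayed membrane filters. We construct an event $G$, determined by their outputs, that is rare but nearly certain given a spike.

*Tracking the resets.* Define an estimate $\hat v$ by letting $Y-\hat v$ decay at unit rate, and subtracting $1$ from $\hat v$ at each grid time at which $\hat v\ge1$. Run this estimate from every initial value in $\delta^\eta\mathbb Z\cap[-\Lambda,1]$ at time $-\Lambda^3$. The bank determines the resulting list of at most $2\Lambda\delta^{-\eta}$ values $\hat v(-t_*)$. We show that, with $\mathbb Q$-probability tending to one, some value on the list is within $\omega=\delta^{\gamma-2\eta}$ of $v(-t_*)$.

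For each interspike cycle, let $\tilde v$ be the voltage continued past its spike without reset. Let $\alpha(d)$ and $\alpha'(d)$ be the first times at which $\tilde v$ reaches $1-d$ and $1+2d$. By Eq. (14), $\alpha'(d)-\alpha(d)>d^{2-\eta}$ with probability at most $Cd^{\eta/2}$. A cycle is shorter than $1/\Lambda$ with probability at most $Ce^{-c\Lambda}$.

The Palm comparison, the law of large numbers and a union bound show that, with $\mathbb Q$-probability tending to one, $\Omega$ holds and:

- the number of cycles meeting $[-\Lambda^3,0]$ lies between $\bar R\Lambda^3/2$ and $2\bar R\Lambda^3$;
- each of them lasts at least $1/\Lambda$;
- each satisfies $\alpha'(d)-\alpha(d)\le d^{2-\eta}$ for all $d\le4\delta^\eta$ that are powers of two.

Work on this event, and put $d_*=\Lambda^2\sqrt\ell\le\delta^\eta$. Choose the run that starts at most $\delta^\eta$ below the true voltage. Let $E_0$ be its initial error, and let $E_j=|\hat v-v|$ just after both have fired their $j$th spike.

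Suppose that $E_{j-1}\le2\delta^\eta$. Let $d$ be the smallest power of two exceeding $\max(E_{j-1},d_*)$. Until the estimate fires again, $|\hat v-\tilde v|<d$, so it cannot fire before $\alpha(d)$. On $\Omega$, a voltage near threshold moves by less than $d_*$ in time $\ell$. The estimate has therefore fired by the first grid time after $\alpha'(d)$.

Both spikes thus lie in a window of length at most $d^{2-\eta}+\ell\le2d^{2-\eta}=o(1/\Lambda)$. Neither process fires twice in this window, because on $\Omega$ the continuous motion within it is $o(1)$.

The old error decays at unit rate, and the mismatch between the two resets adds at most the length of the window. Hence $E_1\le2\delta^\eta$. For $j\ge2$ and small $\delta$,

$$E_j\le e^{-1/(2\Lambda)}E_{j-1}+C\big(E_{j-1}^{2-\eta}+d_*^{2-\eta}\big)\le\Big(1-\frac1{4\Lambda}\Big)E_{j-1}+Cd_*^{2-\eta}.\tag{17}$$

This preserves $E_j\le2\delta^\eta$. After order $\Lambda^3$ spikes, the error is at most $e^{-c\Lambda^2}+C\Lambda d_*^{2-\eta}\le\omega$. The window of the last spike before $0$ closes before $-t_*$, and the window of the spike in $(0,\delta]$ opens after $-t_*$. So $|\hat v(-t_*)-v(-t_*)|\le\omega$, as claimed.

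*Recognizing the approach to threshold.* Put $B(r)=M(0)-M(-r)$. On the event above there is no spike in $[-t_*,0]$, so Eqs. (13) and (15) give

$$B(r)=(v(0)-1)+e^{-r}(1-v(-r))\ge-C\Lambda\sqrt\delta\qquad(0\le r\le t_*).$$

Also $B(r_i)\le C\Lambda\sqrt{r_i}$ on $\Omega$, and $r_n\le\delta^\eta\le t_*/2$. Let $G$ be the event that both of the following hold:

$$\big|B(t_*)-e^{-t_*}(1-\hat v(-t_*))\big|\le2\omega\quad\text{for some value on the list},\tag{18}$$

$$B(jr_i)-B(r_i)\ge-\Lambda^2\sqrt{r_i}\quad\text{for all }0\le i<n,\ 1\le j\le m.\tag{19}$$

The bank determines $G$, and we have shown that $\mathbb Q(G)\to1$.

It remains to bound $\mathbb P(G)$. The list depends only on the input before $-t_*$, and Eq. (19) only on the input after $-r_n$. Given both, $B(t_*)$ is Gaussian with variance at least $c/\Lambda$. The conditional probability of Eq. (18) is therefore at most

$$C\Lambda^{3/2}\delta^{-\eta}\omega=\delta^{\gamma-3\eta-o(1)}.$$

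The conditions in Eq. (19) for different $i$ involve disjoint time intervals, so they are independent. On $\Omega$, the $i$th condition forces $B(r)-B(r_i)\ge-2\Lambda^2\sqrt{r_i}$ throughout $[r_i,r_{i+1}]$. By Eq. (14), its probability is at most $C\Lambda^2/\sqrt m$. Eq. (19) thus has probability at most $\delta^{(1-\eta)/2-o(1)}$.

Multiplying, $\mathbb P(G)\le\delta^{1/2+\gamma-4\eta}$ for small $\delta$. Eq. (7) gives

$$I^{(k)}_\delta\ge\big(\tfrac12+\gamma-4\eta-o(1)\big)\Lambda.$$

Letting $n\to\infty$ completes the proof of Theorem 2. ∎
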